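# Online 2-Norm Flow Diffusion: The Price of Deciding Where to Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow diffusion spreads source mass over the nodes of a graph, subject to sink capacities, using a flow of small $p$-norm. It differs from classical flow problems because the algorithm chooses the destinations. We ask what this choice costs when the mass arrives over time and every routing decision is final. With prescribed destinations, a constant competitive ratio is known in the 2-norm. With chosen destinations, the case $p=1$ is fractional online metric matching.

We determine the answer for the 2-norm up to $\log\log n$ factors. Every $n$-node graph has a deterministic online algorithm that never exceeds a sink capacity and has competitive ratio $O(\sqrt{\log n}\,(\log\log n)^{5/2})$. On a path, every algorithm has ratio $\Omega(\sqrt{\log n})$. In contrast, the ratio is $\Omega(\log n)$ for $p=1$, for $p=\infty$, and for the 2-norm diffusion run directly on the graph. Our algorithm runs that same diffusion on trees generated by branching random walks, in which each node of the graph is divided among many leaves.

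## 1 Introduction

Many graph algorithms spread mass from a few nodes until no node holds too much. Fountoulakis, Wang and Yang [11] expressed this task as a convex program, $p$-norm flow diffusion, and used it for local clustering. They also observed that it adds a new question to network flow. A classical flow problem prescribes the destinations and asks how to reach them, whereas a diffusion must also decide where the mass goes.

When all the mass is known in advance, the extra decision is cheap. Chen, Peng and Wang [7] solve 2-norm flow diffusion in nearly linear time, as is possible for electrical flows. However, a diffusion is also a process, and its input often grows while it runs. Seeds are added to a cluster, or jobs reach a network of servers with limited room. Filling a sink is then a commitment. If mass later arrives at that sink, it must travel elsewhere, and it may displace further arrivals in turn.

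In this paper we measure the cost of these commitments. We compare the total traffic of an online algorithm with the optimal flow diffusion of the final input.

### 1.1 Our Main Contributions

The formal model is in Section 3. Our main result, Theorem 1, is a deterministic online algorithm for the 2-norm with competitive ratio
$$O\big(\sqrt{\log n}\,(\log\log n)^{5/2}\big)$$
on every graph and for all sink capacities. It needs no spare capacity and no assumption on the arrival order. Theorem 2 gives a lower bound of $\Omega(\sqrt{\log n})$, so the exponent $1/2$ is optimal.

We also show that ratio $\Omega(\log n)$ is unavoidable at both ends of the family, $p=1$ and $p=\infty$ (Theorem 3). Thus an intermediate norm is strictly easier than both extremes. The same lower bound holds for the natural algorithm that maintains the optimal 2-norm diffusion on the graph itself (Theorem 4).

The usual reductions to trees lose a factor $\log n$ before any online decision is made, so they cannot give Theorem 1. We instead divide each node among many leaves of a tree, in such a way that a subtree sees the input smoothed by a random walk. Excess and deficit then cancel as they do under the heat flow, and the energy grows by only a constant factor. Mapping tree flows back to the graph costs about $\sqrt{\log n}$, and working online in the tree can cost another $\sqrt{\log n}$. The main step of the proof shows that these two losses do not multiply.

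### 1.2 Previous Work

The 2-norm diffusion of [11] is the divisible sandpile of Levine and Peres [17] with general capacities. Fast offline algorithms appear in [7, 23]. We know of no earlier competitive analysis of it.

Online routing with prescribed destinations is well understood. The ratio is constant for every fixed $p$ [12]. For congestion it is $O(\log n)$ [1], which is tight on grids [3, 18]. Krishnaswamy, Li and Suriyanarayana [16] consider sources that arrive online, and bound the cost of rerouting when capacities may be exceeded.

For $p=1$ our problem is the fractional form of online metric matching [15]. Bansal, Buchbinder, Gupta and Naor [2] gave ratio $O(\log^2 n)$, and the star gives the lower bound $\Omega(\log n)$, see [19]. On a path, the 2-norm diffusion is a fractional analogue of the Harmonic algorithm of Gupta and Lewi [13]. Our Theorem 2 adapts a construction of Peserico and Scquizzato [20], and Theorem 3 adapts the star and grid arguments just cited.

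Tree reductions with logarithmic loss are known for distances [9], congestion [21] and $p$-norms [8]. We borrow the minimax step from this line of work. Trees with several copies of each point appear in [4]. The elimination basis of Lemma 1 was used by Schild, Rao and Srivastava [22] to localize electrical flows, with an order of their choice. Here the adversary controls the order. Bounding heat kernel gradients by entropy increments is a known technique [5]. We take the idea of combining it with a reweighted walk from Gurel-Gurevich, Nachmias and Sachdeva [14].

## 2 Preliminaries and Notations

Let $G=(V,E)$ be a connected simple unweighted graph with $n$ nodes and $m$ edges. Let $B$ be its signed incidence matrix, so that $B^Tf$ is the net inflow of a flow $f\in\mathbb R^E$. We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$.

We also use networks with edge conductances $c$. A potential $x$ sends the current $c_{uv}(x(u)-x(v))$ from $u$ to $v$. It is *harmonic* at a node if the net current there is zero. The energy inner product is
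$$\mathcal E(x,x')=\sum_{uv}c_{uv}(x(u)-x(v))(x'(u)-x'(v)).$$
We use the maximum principle, the series and parallel laws, and the fact that a network can be reduced to an equivalent one on any subset of its nodes.

For a sequence $g\ge0$ on $\mathbb Z$, let $\mathcal Mg(t)$ be the supremum of the averages of $g$ over intervals containing $t$. The Hardy–Littlewood inequality states that $|\{\mathcal Mg>\theta\}|\lesssim\theta^{-1}\sum g$. The Fefferman–Stein inequality [10] states that for $h\ge 0$ and $1<r\le2$,
$$\sum(\mathcal Mh)^r g\lesssim (r-1)^{-1}\sum h^r\,\mathcal Mg .$$
Averaging these over long windows (Calderón's transference [6]) gives, for bounded, nonnegative, jointly stationary random sequences,
$$\Pr[\mathcal Mg(0)>\theta]\lesssim\frac{\mathbb E\, g(0)}{\theta},\qquad \mathbb E\big[(\mathcal Mh(0))^r g(0)\big]\lesssim\frac{\mathbb E\big[h(0)^r\,\mathcal Mg(0)\big]}{r-1}.\tag{1}$$

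## 3 Diffusion as an Online Algorithm

Let $\Delta,T\in\mathbb R^V_{\ge0}$ be the source mass and the sink capacities, with $\sum\Delta\le\sum T$. The $p$-norm flow diffusion problem [11] is
$$\mathrm{OPT}_p=\min\{\|f\|_p:\ B^Tf+\Delta\le T\}.$$

**The Online Problem.** The algorithm knows $G$ and $T$. The source is revealed as a finite sequence $0=\Delta_0\le\Delta_1\le\dots\le\Delta$, whose increments we call *requests*. After seeing $\Delta_t$ the algorithm outputs a flow $f_t$, where $f_0=0$. The settled mass $z_t=\Delta_t+B^Tf_t$ must satisfy
$$z_{t-1}\le z_t\le T .$$
In other words, $f_t-f_{t-1}$ routes request $t$ into unused capacity. The *traffic* on an edge is
$$\Lambda(e)=\sum_t|f_t(e)-f_{t-1}(e)|.$$
The algorithm has *competitive ratio* $\rho$ if $\|\Lambda\|_p\le\rho\cdot\mathrm{OPT}_p$ on every input. An algorithm that knows the future achieves $\mathrm{OPT}_p$ by decomposing the optimal flow into paths. Randomization does not help, since one can output the expected flows.

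**The Plain Diffusion.** Consider a connected network with conductances $c$, in which only certain nodes, the *terminals*, have source mass or capacity. A node is *full* if its settled mass equals its capacity, so non-terminals are always full.

Start with the potential $x=0$, and pour in each request continuously, one terminal at a time. Mass poured at a terminal that is not full stays there. While mass is poured at a full terminal $u$, increase $x$ at the rate of the Green's function $g_u$. This is the potential that vanishes on the non-full terminals, emits unit current at $u$, and is harmonic elsewhere. A non-full terminal exists as long as mass remains to be poured.

Since $g_u\ge0$, settled mass never decreases. At all times $x\ge0$, and $x$ vanishes on the nodes that are not full. These are the optimality conditions for minimizing $\sum_e f(e)^2/c_e$ under the capacity constraints. Hence the current of $x$ is always the optimal 2-norm diffusion of the mass seen so far. We call this online algorithm the *plain diffusion*.

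Number the terminals $1,\dots,J$ in the order in which they become full, breaking ties arbitrarily and putting last those that never do. For $i<J$, let $h_i$ be the potential that is positive at $i$, zero at the terminals after $i$, harmonic elsewhere, and has unit energy.

**Lemma 1 (Monotone expansion).** *The $h_i$ are orthonormal for $\mathcal E$. After request $t$ the potential is $\sum_{i<J}\alpha_i(t)h_i$, where each $\alpha_i(t)$ is nonnegative and nondecreasing in $t$.*

*Proof.* If $i<i'$, then $h_{i'}$ is harmonic wherever $h_i$ is nonzero, so $\mathcal E(h_i,h_{i'})=0$. Suppose the full terminals are $1,\dots,k$ with $k<J$. The potentials that vanish on the later terminals and are harmonic at all non-terminals form a space of dimension $k$. It has the orthonormal basis $h_1,\dots,h_k$, and it contains $g_u$ for every $u\le k$. The coefficients of $g_u$ are $\mathcal E(g_u,h_i)=h_i(u)\ge0$. ∎

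## 4 Diffusion on a Tree

In this section we analyze the plain diffusion on one fixed tree. The graph enters only in Section 5.

### 4.1 Tree Setup

Fix integers $D\ge2$ and $M\ge1$, and let $K=D+1$. The root has $M$ children, which are at level $D$. Each node at a level $j\ge1$ has $2048$ children at level $j-1$. The leaves, at level $0$, are the terminals.

From now on a *node* of the tree means a node other than the root, and we identify it with the edge to its parent. We write $a\succeq v$ if the node $a$ is $v$ or an ancestor of $v$. The path from a leaf to the root has $K$ nodes.

Let $\mu(v)$ be the fraction of all leaves that lie below $v$. Put $s_j=1024^{j+1}$, and write $s_v=s_j$ when $v$ is at level $j$. The conductances are
$$c_v=\mu(v)/s_v .$$
Thus each child of $u$ has conductance $c_u/2$, and the children together have conductance $1024c_u$. We write $\langle g\rangle=\sum_v\mu(v)g(v)$. This is the average, over the leaves, of the sum of $g$ along the leaf's path.

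Fix a numbering $1,\dots,J$ of the leaves. Consider the subtree of $v$ together with the edge $v$. In this network, let $C_v(i)$ be the effective conductance between the parent of $v$ and the set of leaves numbered after $i$. Then $c_v\ge C_v(0)\ge\dots\ge C_v(J)=0$. The drop
$$\delta_i(v)=C_v(i-1)-C_v(i)$$
is zero unless $v\succeq i$.

For a function $y$ on the nodes, define
$$Q(y)=\sum_{i=1}^J\Big(\sum_{v\succeq i}\sqrt{s_v\delta_i(v)}\;y(v)\Big)^2,\qquad \|y\|_*^2=\langle y^2\rangle+\max Q(y),$$
where the maximum is over all numberings. This is a norm, and it is monotone on nonnegative functions.

### 4.2 Traffic Guarantee

We first show that this norm bounds the cost of the traffic when edge $v$ has length $\sqrt{s_v}\,y(v)$.

**Lemma 2 (Traffic).** *Suppose the final total source mass equals the total capacity. Let $d(v)$ be the source mass minus the capacity below $v$, and let $\Phi=\sum_v d(v)^2/c_v$. For every $y\ge0$, the plain diffusion satisfies*
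$$\sum_v\Lambda(v)\sqrt{s_v}\,y(v)\le3\sqrt\Phi\,\|y\|_* .$$

*Proof.* At the end all leaves are full, so the net upward flow on $v$ is $d(v)$. The final coefficients in Lemma 1 therefore satisfy $\sum_i\alpha_i^2=\Phi$. Let $\gamma_i(v)$ be the upward current of $h_i$ on $v$. We claim that
$$\gamma_i(v)\le\sqrt{\delta_i(v)}.\tag{2}$$

If $i$ is not below $v$, then $\gamma_i(v)\le0$ by the maximum principle. Otherwise let $u$ be the parent of $v$. Reduce the subtree of $v$ and the edge $v$ to a triangle on $u$, $i$ and the ground, where the ground consists of the leaves after $i$. Let $a,b,g$ be the conductances of $u$–$i$, $i$–ground and $u$–ground. Then
$$C_v(i-1)=g+a,\qquad C_v(i)=g+\frac{ab}{a+b},\qquad \delta_i(v)=\frac{a^2}{a+b}.$$
Rescale $h_i$ to equal $1$ at $i$, and put $a'=a(1-h_i(u))\in[0,a]$. The upward current is then at most $a'$. The energy equals the current leaving $i$, which is $a'+b$. Hence $\gamma_i(v)\le a'/\sqrt{a'+b}\le a/\sqrt{a+b}$, which is (2).

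The coefficients are nondecreasing in time and $\sum_i\alpha_i\gamma_i(v)=d(v)$. Therefore
$$\Lambda(v)\le\sum_i\alpha_i|\gamma_i(v)|\le|d(v)|+2\sum_i\alpha_i\sqrt{\delta_i(v)} .$$
Multiply by $\sqrt{s_v}\,y(v)$ and sum over $v$. By Cauchy–Schwarz, the two terms contribute at most $\sqrt{\Phi\langle y^2\rangle}$ and $2\sqrt{\Phi\,Q(y)}$. ∎

We expand $Q$ as
$$Q(y)=\sum_{v,a}\Gamma(v,a)y(v)y(a),\qquad\Gamma(v,a)=\sum_i\sqrt{s_v\delta_i(v)\,s_a\delta_i(a)}.$$
The next lemma is the reason for working on a tree. For every numbering, the total interaction between a node and its descendants decays geometrically with their depth.

**Lemma 3 (Decay).** *If $u$ is not a leaf and $a\succeq u$, then*
$$\sum_{v\text{ child of }u}\Gamma(v,a)\le\tfrac12\,\Gamma(u,a).$$

*Proof.* Let $Y_i=c_u^{-1}\sum_vC_v(i)$, summed over the children of $u$. This sequence decreases from at most $1024$ to $0$, in steps of size at most $1/2$. The series law gives $C_u(i)=c_uY_i/(1+Y_i)$. So if the leaf $i$ is below the child $v$, then
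$$\delta_i(v)=c_u(Y_{i-1}-Y_i),\qquad\delta_i(u)=r_u(i)^2\,\delta_i(v),\qquad r_u(i):=\frac1{\sqrt{(1+Y_{i-1})(1+Y_i)}} .$$
The factor $r_u(i)$ is nondecreasing in $i$. Applying the same identity at each node above $u$, up to $a$, gives a nondecreasing sequence $R(i)\ge0$ with $\delta_i(a)=R(i)^2\delta_i(u)$ for all $i$ below $u$. Since $s_v=s_u/32^2$, the lemma states that
$$\sum_iR(i)\,c_u\,r_u(i)(Y_{i-1}-Y_i)\le16\sum_iR(i)\,\delta_i(u).$$

Because $R$ is nondecreasing, it suffices to prove this when $R$ is the indicator of $\{i>k\}$. The right side is then $16c_uY_k/(1+Y_k)$. For the left side, the step size gives $r_u(i)\le\sqrt2/(1+Y_{i-1})$, so it is at most
$$\sqrt2\,c_u\ln(1+Y_k)\le\sqrt2\,(1+\ln1025)\,\frac{c_uY_k}{1+Y_k}.$$
Here we used $(1+Y)\ln(1+Y)\le Y+Y\ln(1+Y)$. Finally, $\sqrt2(1+\ln1025)<16$. ∎

For general $y$ the sum over levels in $Q$ costs a factor $K$. The decay removes almost all of this factor when $y$ is controlled by a function that increases towards the leaves.

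**Lemma 4 (Norm bounds).**

*(a) For every $y$, we have $\|y\|_*^2\le2K\langle y^2\rangle$.*

*(b) Suppose $0\le y\le w\sqrt k$, where $0\le k\le K^2$, and $0\le w(a)\le w(v)$ whenever $a\succeq v$. Let $S(v)=\sum_{a\succeq v}(1+k(a))$, and let $A$ be the average of $w^2S$ over the leaves. Then $\|y\|_*^2\lesssim(\ln K)^2A$.*

*Proof.* Fix a numbering. Let $\kappa>0$ have sum at most $\kappa_0$ along every path from a leaf to the root. Cauchy–Schwarz and $\sum_is_v\delta_i(v)\le\mu(v)$ give
$$Q(y)\le\kappa_0\,\langle y^2/\kappa\rangle.\tag{3}$$
Taking $\kappa=1$ proves (a).

For (b), note first that $\langle y^2\rangle\le A$. Round each positive value of $w$ up to a power of two, which multiplies $A$ by at most $4$. Let $H=\lceil4\log_2K\rceil$. Call $v$ *stable* if it has an ancestor node exactly $H$ levels up with the same value of $w$. Split $y=y_1+y_2$, where $y_1$ is supported on the unstable nodes and $y_2$ on the stable ones.

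*Unstable nodes.* Use (3) with $\kappa=(1+k)/S$. Along the path of a leaf $i$, this sums to at most $1+\ln S(i)\lesssim\ln K$. Also $y^2/\kappa\le w^2S$. Each value of $w$ occurs at no more than $H$ unstable nodes of the path, so $w^2$ sums to at most $\frac43Hw(i)^2$ over those nodes. Hence $Q(y_1)\lesssim H\ln K\cdot A$.

*Stable nodes.* In the expansion of $Q(y_2)$, the pairs at most $H$ levels apart contribute at most $(2H+1)\langle y^2\rangle$, by the arithmetic–geometric mean inequality on each path.

Now take a pair in which $a$ is more than $H$ levels above a stable node $v$. Let $u$ be the ancestor $H$ levels above $v$. Then $y(v)\le Kw(u)$ and $y(a)\le Kw(a)$. Applying Lemma 3 $H$ times, the sum of $\Gamma(v,a)$ over all $v$ that are $H$ levels below $u$ is at most $2^{-H}\Gamma(u,a)$. These pairs therefore contribute at most
$$K^22^{-H}Q(w)\le K^32^{-H}\langle w^2\rangle\le K^42^{-H}A\le A .$$
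The bound $Q(y)\le2Q(y_1)+2Q(y_2)$ completes the proof. ∎

## 5 Online Algorithm for General Graphs

**Theorem 1.** *For every graph $G$ there is a deterministic online algorithm such that, for all capacities and all request sequences,*
$$\|\Lambda\|_2\le O\big(\sqrt{\log n}\,(\log\log n)^{5/2}\big)\cdot\mathrm{OPT}_2 .$$
*Given data of polynomial size that depend only on $G$, it uses polynomially many arithmetic operations per request.*

We first describe the algorithm. The remainder of the section proves the theorem.

### 5.1 Lifting the Graph

Call a vector $N$ of positive integers on $E$ *admissible* if $W:=\sum_eN_e^2\le4m$. The network $G_N$ replaces each edge $e$ by a path of $N_e$ *segments*, each of conductance $N_e$. The new nodes have no source mass and no capacity. This preserves effective resistances, but it changes where a random walk spends its time.

A step of our walk on $G_N$ starts at $Z_t$, chooses an incident segment $e_t$ with probability proportional to its conductance, and moves to a uniformly random endpoint $Z_{t+1}$ of $e_t$. The transition matrix $P$ is reversible and has spectrum in $[0,1]$. Its stationary distribution satisfies $\pi\ge1/(2W)$. In stationarity, $e_t$ is a segment of $e$ with probability $N_e^2/W$.

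Let $D\ge2$ be the least integer with $s_D\ge4m^2$. Then $K=\Theta(\log n)$ and $\ln(2W)\lesssim K$. Put $\tau_j=\sum_{i<j}s_i$.

We label the tree of Section 4 with nodes of $G_N$. The root has an arbitrary fixed label, and the nodes at level $D$ have independent labels drawn from $\pi$. If a node at level $j+1$ has label $x$, its children have independent labels drawn from $P^{s_j}(x,\cdot)$. By reversibility, the labels on the path up from any leaf are distributed as $Z_{\tau_0},\dots,Z_{\tau_D}$ for a stationary walk.

To each tree node $v$ we attach a unit flow $\varphi_v$ in $G_N$, from its label $x$ to its parent's label $x'$. At level $D$ we use any simple path. At a lower level we use the *bridge*, which is the walk of $s_v$ steps from $x$ conditioned to end at $x'$. The value of $\varphi_v$ on a segment is the expected signed number of times the bridge crosses it.

Lemma 8 will fix a list of admissible vectors $N$, a labelled tree for each, and weights $\eta_N\ge0$ that sum to one.

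> **Algorithm 1: Lifted diffusion.**
>
> 1. In each tree, divide the capacity of every graph node equally among the leaves that carry its label. Divide each request in the same way.
> 2. Run the plain diffusion in each tree. Let $f^N_t(v)$ be the upward flow on $v$ after request $t$.
> 3. Output $f_t=\sum_N\eta_N\sum_vf^N_t(v)\,\varphi_v$.

A tree flow is conserved everywhere except at the leaves. Hence, under $\sum_vf^N_t(v)\varphi_v$, the mass settled at $x$ equals the mass settled at the leaves labelled $x$. This amount is nondecreasing in $t$ and at most $T(x)$. It is zero at the subdivision nodes, so the flow is constant along each subdivided edge and defines a flow in $G$. Averaging over $N$ preserves these properties, so Algorithm 1 is a valid online algorithm.

### 5.2 Energy and Length Estimates

Fix an admissible $N$. For a function $g$ on the nodes of $G_N$, let $\bar g(v)$ be the average of $g$ over the labels of the leaves below $v$, and define
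$$\Phi_N(g)=\sum_v\mu(v)\,s_v\,\bar g(v)^2.$$

**Lemma 5 (Energy).** *Let $f$ be a flow in $G$, and let $d=-B^Tf$, extended by zero to $G_N$. Then $\mathbb E\,\Phi_N(d/\pi)\lesssim W\|f\|_2^2$.*

*Proof.* Let $g=d/\pi$, which has $\pi$-mean zero. Let $A_j=\mathbb E\,\bar g(v)^2$ for $v$ at level $j$. Given that $v$ has label $x$, the mean of $\bar g(v)$ is $P^{\tau_j}g(x)$, and its $2048$ children contribute independently. Hence $A_0=\|g\|_\pi^2$ and
$$A_j\le\|P^{\tau_j}g\|_\pi^2+A_{j-1}/2048 .$$
Since $s_j/2048=s_{j-1}/2$, summing gives
$$\mathbb E\,\Phi_N(g)=\sum_js_jA_j\le2\sum_js_j\|P^{\tau_j}g\|_\pi^2 .$$

For $\theta\in[0,1)$ and $j\ge1$ we have $s_j\theta^{2\tau_j}\le1024\sum_{\tau_{j-1}\le t<\tau_j}\theta^t$. Thus $\sum_js_j\theta^{2\tau_j}\lesssim1/(1-\theta)$, and the spectral theorem yields
$$\mathbb E\,\Phi_N(g)\lesssim(g,(I-P)^{-1}g)_\pi=\sup_{h\text{ nonconstant}}\frac{(g,h)_\pi^2}{(h,(I-P)h)_\pi}.$$
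The numerator is $(f^TBh)^2\le\|f\|_2^2\,\|Bh\|_2^2$. Cauchy–Schwarz along each subdivided edge gives $\|Bh\|_2^2\le\mathcal E(h,h)=4W(h,(I-P)h)_\pi$. ∎

We next show that a bridge has little net drift at most of its steps. Let $\rho_t(x,u)=P^t(x,u)/\pi(u)$. For a segment $e=\{u,u'\}$, define the *bias*
$$\beta_t(x,e)=\frac{|\rho_t(x,u)-\rho_t(x,u')|}{\rho_t(x,u)+\rho_t(x,u')},$$
with $0/0=0$. Given $Z_0=x$ and $e_t=e$, the two possible values of $Z_t$ have probabilities $(1\pm\beta_t(x,e))/2$. By the Markov property, this remains true if we also condition on the walk after $e_t$.

**Lemma 6 (Total bias).** *For a stationary walk and every $s$,*
$$\mathbb E\exp\Big(\tfrac18\sum_{t<s}\beta_t(Z_0,e_t)^2\Big)\le\sqrt{2W}.$$

*Proof.* Let $\mathbb P_x$ be the law of the walk started at $x$, and let $\mathbb P$ be the stationary law. On the support of $\mathbb P_x$, the likelihood ratio $\mathbb P/\mathbb P_x$ equals $\pi(x)$. Reveal the walk backwards, in the order $Z_s,e_{s-1},Z_{s-1},\dots,Z_0$. This writes the ratio as a product of conditional likelihood ratios.

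Under $\mathbb P_x$, the square root of each factor has conditional mean at most $1$, by Cauchy–Schwarz. When $Z_t$ is revealed for $t<s$, the value $\beta=\beta_t(x,e_t)$ is already known, and under $\mathbb P$ the choice of $Z_t$ is a fair coin. The conditional mean for this factor is therefore
$$\tfrac12\big(\sqrt{1+\beta}+\sqrt{1-\beta}\big)\le e^{-\beta^2/8}.$$
It follows that $\mathbb E_x\big[\sqrt{\pi(x)}\,\exp(\frac18\sum_{t<s}\beta_t^2)\big]\le1$. Now use $\pi(x)\ge1/(2W)$ and average over $x$. ∎

Given lengths $\ell\in\mathbb R^E_{\ge0}$, give each segment of $e$ the length $\lambda=\ell_e/N_e$. The induced lengths of the tree edges define a function $y_{N,\ell}$ by
$$\sqrt{s_v}\;y_{N,\ell}(v)=\sum_{\text{segments }e'}\lambda(e')\,|\varphi_v(e')| .$$

**Lemma 7 (Length).** *There are numbers $\chi_e(N)\ge0$ such that, for every $\ell\ge0$,*
$$W\cdot\mathbb E\,\|y_{N,\ell}\|_*^2\le\sum_e\chi_e(N)\,\ell_e^2,\qquad\text{and}\qquad\sum_e\frac{N_e^2}{W}\,\chi_e(N)\lesssim K(\ln K)^5 .$$

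*Proof.* Write $\lambda_t=\lambda(e_t)$ along a stationary walk. Say that a bound has *weight* $A$ if it has the form $\sum_t\mathbb E[\lambda_t^2g_t]$, where the random variables $g_t\ge0$ do not depend on $\ell$ and $\sum_t\mathbb E\,g_t\le A$. Grouping terms by the edge that contains $e_t$, such a bound equals $W^{-1}\sum_e\chi_e\ell_e^2$ with $\sum_eN_e^2\chi_e/W\le A$. It therefore suffices to bound $\mathbb E\|y_{N,\ell}\|_*^2$ with weight $O(K(\ln K)^5)$. By the triangle inequality, we may treat a constant number of parts separately.

*Step 1: the top level.* A simple path has length at most $\sqrt m\,\|\ell\|_2$. So at level $D$ we have $y_{N,\ell}^2\le m\|\ell\|_2^2/s_D\le\|\ell\|_2^2/W=\mathbb E\lambda_0^2$. By Lemma 4(a) this part has weight $2K$. In the remaining steps, $\tilde y$, $k$ and $w$ are zero at level $D$.

*Step 2: sampling the bridges.* Consider a bridge of $s$ steps from $x$ to $x'$, and condition on $e_t=\{u,u'\}$. The expected signed crossing from $u$ to $u'$ at step $t$ is $\Pr[Z_t=u]-\Pr[Z_{t+1}=u]$. By reversibility, its absolute value is at most
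$$b_t:=\tfrac12\big(\beta_t(x,e_t)+\beta_{s-1-t}(x',e_t)\big).$$
Given the labels, sample an independent bridge for each node $v$ below level $D$, and put
$$\tilde y(v)=s_v^{-1/2}\sum_{t<s_v}\lambda_tb_t .$$
Then $y_{N,\ell}(v)\le\mathbb E[\tilde y(v)\mid\text{labels}]$. The norm is convex and monotone, so it suffices to bound $\mathbb E\|\tilde y\|_*^2$. The bridges on the path of any fixed leaf concatenate to a stationary walk of $\tau_D$ steps.

*Step 3: regular steps.* Let $X(v)=\sum_tb_t^2$, summed over the bridge of $v$. Lemma 6, reversibility and convexity give $\mathbb E\,e^{X/8}\le\sqrt{2W}$. Hence
$$\mathbb E X\lesssim K,\qquad\mathbb E[X;\,X>K^2]\le K^{-4}\,\mathbb E X^3\lesssim1/K.\tag{4}$$
Call $v$ *good* if $X(v)\le K^2$. Call step $t$ of its bridge *inner* if $\min(t+1,s_v-t)>s_v/K^2$. For good $v$, let $k(v)$ be the sum of $b_t^2$ over the inner steps, and otherwise let $k(v)=0$.

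Let $\sigma=2-1/\ln K\in(1,2)$. Define $w(v)^\sigma$ as the maximum, over the nodes $a\succeq v$ below level $D$, of the average of $\lambda_t^\sigma$ on the bridge of $a$. Call a step of $v$ *regular* if $v$ is good, the step is inner, and $\lambda_t\le K^2w(v)$. Write $\tilde y=y'+y''$, where $y'$ collects the regular steps.

*Step 4: the irregular part.* If $v$ is good, at most a $2/K^2$ fraction of its steps are not inner. By Markov's inequality, at most a $1/K^2$ fraction have $\lambda_t>K^2w(v)$. Cauchy–Schwarz gives
$$y''(v)^2\le\big(3K^{-2}+\mathbf 1[X(v)>K^2]\big)\sum_t\lambda_t^2b_t^2 .$$
By (4), each level contributes weight $O(1/K)$ to $\mathbb E\langle y''^2\rangle$. So by Lemma 4(a), $\mathbb E\|y''\|_*^2$ has a bound of weight $O(K)$.

*Step 5: the regular part.* At a regular step, $\lambda_t^2\le\lambda_t^\sigma(K^2w(v))^{2-\sigma}\le9\lambda_t^\sigma w(v)^{2-\sigma}$. Cauchy–Schwarz then gives $y'\le3w\sqrt k$. By Lemma 4(b),
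$$\mathbb E\|y'\|_*^2\lesssim(\ln K)^2\,\mathbb E[w^2S],\tag{5}$$
where $w$ and $S$ are evaluated at a fixed leaf.

Here $S$ is a function of that leaf's stationary walk. It does not depend on $\ell$, and $K\le S\le2K^3$. For $v$ at level $j$, symmetry under time reversal gives
$$\mathbb E\,k(v)\le\sum_{s_j/K^2<t+1\le s_j}\mathbb E\,\beta_t(Z_0,e_t)^2 .$$
Each $t$ lies in $O(\ln K)$ of these ranges, and $\sum_t\mathbb E\beta_t^2\lesssim K$ by Lemma 6. Therefore $\mathbb E S\lesssim K\ln K$.

Extend the walk to a stationary walk indexed by $\mathbb Z$. Let $g(t)$ be the value of $S$ for the walk shifted by $t$, and let $h(t)=\lambda_t^\sigma$. The bridge at level $j$ occupies at least half of the steps in $[0,\tau_{j+1})$, so $w^\sigma\le2\mathcal Mh(0)$. The second inequality of (1), with $r=2/\sigma$, gives
$$\mathbb E[w^2S]\lesssim\ln K\cdot\mathbb E\big[\lambda_0^2\,\mathcal Mg(0)\big].$$
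Since $\mathcal Mg\le2K^3$, integrating the first inequality of (1) gives $\mathbb E\,\mathcal Mg(0)\lesssim\ln K\cdot\mathbb ES\lesssim K(\ln K)^2$. Together with (5), this bounds the regular part with weight $O(K(\ln K)^5)$. ∎

### 5.3 Competitive Guarantee

Lemma 7 controls $\chi_e(N)$ only on average over the edges. Mixing over $N$ makes the bound uniform, and a large $M$ turns the expectations into guarantees for all inputs. Let $\hat\pi(x)$ be the fraction of leaves labelled $x$.

**Lemma 8 (Choice of trees).** *There are at most $m+1$ admissible vectors $N$, weights $\eta_N\ge0$ that sum to one, and labelled trees of polynomial size with $\hat\pi>0$, such that*

1. $\Phi_N(-B^Tf/\hat\pi)\lesssim W_N\|f\|_2^2$ *for each of these $N$ and every flow $f$;*
2. $\sum_N\eta_NW_N\|y_{N,\ell}\|_*^2\lesssim K(\ln K)^5\|\ell\|_2^2$ *for every $\ell\ge0$.*

*Proof.* Given a probability vector $\nu$ on $E$, take $N_e=\lfloor\sqrt{m\nu_e}\rfloor+1$. Then $W\le4m$ and $\nu_e\le4N_e^2/W$. By Lemma 7, $\sum_e\nu_e\chi_e(N)\lesssim K(\ln K)^5$. There are finitely many admissible vectors, so the minimax theorem gives weights with
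$$\sum_N\eta_N\chi_e(N)\lesssim K(\ln K)^5\quad\text{for every }e .$$
By Carathéodory's theorem, $m+1$ vectors suffice. Item 2 now holds in expectation for each fixed $\ell$.

The $M$ subtrees below a root are labelled independently. Each $\hat\pi(x)$, and each coefficient of the quadratic form $\Phi_N$, is an average of $M$ independent terms bounded by $\mathrm{poly}(n)$. The same holds for $\|y_{N,\ell}\|_*^2$ when $\|\ell\|_2=1$. Indeed, $Q$ is a sum over these subtrees, and its maximum is attained by numbering each subtree separately.

Fix a $\frac12$-net of the unit sphere of $\mathbb R^E$ with at most $5^m$ points, and let $\varepsilon=n^{-C}$ for a large constant $C$. Apply Hoeffding's inequality with $M=\mathrm{poly}(n)$ and take a union bound. This gives labellings in which all the above quantities are within $\varepsilon$ of their means, where $\ell$ ranges over the coordinatewise absolute values of the net points.

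The map $\ell\mapsto(\sum_N\eta_NW_N\|y_{N,|\ell|}\|_*^2)^{1/2}$ is a seminorm. Its maximum on the sphere is therefore at most twice its maximum on the net, which proves item 2.

For item 1, put $d=-B^Tf$. We have $\|d/\pi\|_\infty\le\mathrm{poly}(n)\|f\|_2$ and $\|d/\hat\pi-d/\pi\|_\infty\le\varepsilon\,\mathrm{poly}(n)\|f\|_2$. Hence
$$\Phi_N(d/\hat\pi)\le\mathbb E\,\Phi_N(d/\pi)+\varepsilon\,\mathrm{poly}(n)\|f\|_2^2 ,$$
and Lemma 5 applies. ∎

*Proof of Theorem 1.* Run Algorithm 1 with these trees, and let $f^*$ be an optimal flow for the final source $\Delta$. Append the request $T-\Delta-B^Tf^*\ge0$. This keeps $f^*$ optimal and cannot decrease the traffic. So we may assume that $d:=\Delta-T=-B^Tf^*$.

In each tree the total source mass now equals the total capacity. The excess below $v$ is $\mu(v)\bar g(v)$ with $g=d/\hat\pi$. The quantity $\Phi$ of Lemma 2 is thus $\Phi_N(d/\hat\pi)\lesssim W_N\mathrm{OPT}_2^2$.

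Let $\Lambda^N$ be the traffic in the tree for $N$. For every $\ell\ge0$, the triangle inequality, Lemma 2 and Lemma 8 give
$$\begin{aligned}
\sum_e\ell_e\Lambda(e)&\le\sum_N\eta_N\sum_v\Lambda^N(v)\sqrt{s_v}\,y_{N,\ell}(v)\\
&\lesssim\mathrm{OPT}_2\sum_N\eta_N\sqrt{W_N}\,\|y_{N,\ell}\|_*\\
&\lesssim\sqrt K(\ln K)^{5/2}\,\mathrm{OPT}_2\,\|\ell\|_2 .
\end{aligned}$$
Taking $\ell=\Lambda$ proves the competitive ratio.

The stored data are the trees, the weights and the flows $\varphi_v$. In each tree, a request needs one linear solve for each leaf at which mass is poured, and one more for each leaf that becomes full. This takes polynomially many operations. ∎

## 6 Lower Bounds

We use one observation throughout. If a function $\psi$ on $V$ changes by at most $1$ along each edge, then every flow $g$ satisfies $\|g\|_1\ge|\psi^TB^Tg|$. Only the edges that touch the support of $\psi$ need to be counted in $\|g\|_1$.

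### 6.1 Diffusion on a path

**Theorem 2.** *Let $1\le p<\infty$. On the path with $n=2^k$ nodes and unit capacities, every online algorithm has competitive ratio $\Omega(\sqrt{k/p})$.*

*Proof.* In round $r=1,\dots,k$, divide the path into intervals of $2^r$ nodes. The request places one unit at an independent uniformly random node of each interval.

Offline, spread each unit evenly over its interval. Every node receives $\sum_r2^{-r}<1$. The flow on a fixed edge is a sum of $k$ independent mean-zero variables bounded by $1$. By Hoeffding's inequality, $\mathbb E\,\mathrm{OPT}_p\lesssim\sqrt{pk}\;n^{1/p}$.

Online, fix $r\ge3$ and let $R=2^{r-3}$. Let $u$ be the vector of unused capacities before round $r$, which has total $2n/2^r$. Let $g$ be the flow used in round $r$. Define $\psi(x)=\max(0,R-\mathrm{dist}(x,\text{new units}))$. Feasibility gives
$$\|g\|_1\ge R\,n/2^r-\psi^Tu .$$
A given node has $\psi>0$ with probability at most $2R/2^r=1/4$, independently of $u$. Hence $\mathbb E\,\psi^Tu\le Rn/2^{r+1}$, and $\mathbb E\|g\|_1\ge n/16$. Summing over the rounds,
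$$\mathbb E\|\Lambda\|_p\ge n^{1/p-1}\,\mathbb E\|\Lambda\|_1\ge(k-2)\,n^{1/p}/16 .$$
Comparing this with the offline bound proves the theorem. ∎

### 6.2 The two extreme norms

**Theorem 3.** *For $p=1$ on stars, and for $p=\infty$ on grids, every online algorithm has competitive ratio $\Omega(\log n)$.*

*Proof.* On the star, give capacity $1$ to each leaf and $0$ to the center. Request one unit at the center, and then one unit at every leaf but one, in random order. Then $\mathrm{OPT}_1=1$. When $k\ge2$ leaves have not yet been requested, the total unused capacity is $k-1$. In expectation, at least $1/k$ of the next request must therefore leave its leaf. These amounts sum to $\Omega(\log n)$.

For the grid, take a square $Q_0$ of side $2^k$ with zero capacities, surrounded by a border whose nodes have very large capacity. In round $j=0,\dots,k-2$ we have a square $Q_j$ of side $L_j=2^{k-j}$, and we request $1/L_j$ at each of its nodes.

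Let $\psi$ be the distance to the complement of $Q_j$. Its average on $Q_j$ is at least $L_j/16$, so the round adds traffic at least $L_j^2/16$ on the edges touching $Q_j$. Define the traffic of a node as the sum over its incident edges. Its average on $Q_j$ grows by at least $1/16$. Let $Q_{j+1}$ be the quadrant of $Q_j$ with the largest average. At the end, some edge has traffic at least $(k-1)/64$.

Any set $A\subseteq Q_0$ receives mass at most $\sum_j\min(|A|/L_j,\,L_j)\le4\sqrt{|A|}$. By the isoperimetric inequality for the grid, at least that many edges leave $A$. The max-flow min-cut theorem gives $\mathrm{OPT}_\infty\le1$. ∎

### 6.3 Diffusion on a cylinder

Our last result shows that the plain diffusion on $G$ does not achieve the bound of Theorem 1.

**Theorem 4.** *There are graphs of maximum degree $4$ on which the plain diffusion has competitive ratio $\Omega(\log n)$ in the 2-norm.*

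*Proof.* Take the product of a cycle of length $k$ and a path with rows $0,\dots,k$, with unit capacities. First fill row $0$ by requesting one unit at each of its nodes. Then, for $r=0,\dots,k-1$, request one more unit at each node of row $r$, one node at a time.

Suppose rows $0,\dots,r$ are full and the others are empty. Each new unit settles in row $r+1$ according to the hitting distribution of the simple random walk. By rotational symmetry, the $k$ units together fill row $r+1$ exactly. Every unit reaches every node of that row, so no node fills early. By induction this describes the whole process. Offline, each of these units can move to the next row along a single edge, so $\mathrm{OPT}_2\le k$.

Fix $r\ge k/2$. Let $X\in\{0,\dots,k-1\}$ be the displacement around the cycle when the walk from row $r$ first hits row $r+1$. Let $\theta\in(0,\pi]$ be a multiple of $2\pi/k$, and define $a>0$ by $\cosh a=2-\cos\theta$, so that $a=\Theta(\theta)$. The function $\cos(\theta x)\cosh(a(y+\frac12))$ is harmonic on the rows $y\le r$. Since $ar\gtrsim1$, this gives
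$$\mathbb E\cos\theta X=\frac{\cosh(a(r+\frac12))}{\cosh(a(r+\frac32))}=\frac1{\cosh a+\sinh a\,\tanh(a(r+\frac12))}\le1-\Omega(\theta).$$

The distance from $0$ to $X$ on the cycle is at least their effective resistance, which is
$$\frac{X(k-X)}k=\frac1k\sum_{i=1}^{k-1}\frac{1-\cos(2\pi iX/k)}{1-\cos(2\pi i/k)} .$$
The terms with $i\le k/2$ show that its expectation is $\Omega(\log k)$. So each request in a row $r\ge k/2$ creates traffic of 1-norm $\Omega(\log k)$, and $\|\Lambda\|_1=\Omega(k^2\log k)$. The graph has $O(k^2)$ edges, so $\|\Lambda\|_2=\Omega(k\log k)$. ∎

## 7 Conclusion

In the 2-norm, deciding online how to route costs a constant factor. We have shown that also deciding where to route costs $(\log n)^{1/2+o(1)}$ in the worst case. This is strictly less than the cost for $p=1$ or $p=\infty$. It is achieved by the ordinary diffusion, run on a suitable lift of the graph.

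Several questions remain open. Our bounds differ by a factor $(\log\log n)^{5/2}$. The upper bound covers only $p=2$, because it relies on the orthogonal expansion of Lemma 1, and we conjecture that $\Theta(\sqrt{\log n})$ is the answer for every fixed $1<p<\infty$. We have proved that the trees exist but have not bounded the time needed to find them, and Algorithm 1 is not strongly local. Finally, our mass is divisible, and it would be interesting to obtain the same ratio for indivisible requests.
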